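\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{fullpage}
\usepackage{mathtools}
\usepackage{url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\unsat}{\mathsf{unsat}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\err}{\mathrm{err}}
\begin{document}

\title{Nearly Solvable Instances of the\\ Strongly Stable Roommates Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instance of the stable roommates problem with ties may have no strongly
stable matching. In this paper, we consider instances that acquire one when an
unknown $\varepsilon$ fraction of the agents is deleted. For preference lists
of bounded length, we give a randomized polynomial-time algorithm that deletes
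an expected $O(\varepsilon^{1/3})$ fraction of the agents and finds a strongly
stable matching of the rest. In bipartite graphs, a deterministic algorithm
achieves $O(\varepsilon^{1/2})$. Under the Unique Games Conjecture, we prove
matching hardness results for both exponents, already for lists of length at
most five. The algorithms rest on an error-tolerant form of the self-duality
of the linear program for strong stability.
\end{abstract}

\section{Introduction}

In the stable roommates problem~\cite{GS62}, the agents are the vertices of a
graph, and each agent ranks its neighbors. A stable matching need not exist.
For strict preferences, Irving~\cite{Irving85} showed how to decide its
existence in polynomial time. Furthermore, the theory of
Tan~\cite{Tan91a,Tan91b} tells us what to do when the answer is negative: a
smallest set of agents whose deletion makes the instance solvable can also be
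found in polynomial time.

In this paper, preferences may contain ties, and we study strong stability.
Here a pair blocks a matching if one of its members would gain and the other
would not lose. Scott~\cite{Scott05} and Kunysz~\cite{Kunysz16} gave
combinatorial algorithms that decide whether a strongly stable matching exists.
Kamiyama~\cite{Kamiyama25} gave an algorithm based on linear programming,
following Abeledo and Blum~\cite{AB96}. His polytope combines the inequalities
of Kunysz~\cite{Kunysz18} for bipartite graphs with the odd set inequalities of
Edmonds~\cite{Edmonds65}. His analysis uses a self-duality property
from~\cite{Kunysz18}, which goes back to Roth, Rothblum, and Vande
Vate~\cite{RRV93}.

All these algorithms reject an instance even if only a few agents are
responsible for its unsolvability. It is natural to ask whether the linear
programming approach can do more. Suppose that deleting $\varepsilon n$ of the
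$n$ agents makes the instance solvable, but we are not told which ones. How
many agents does an efficient algorithm have to delete?

To our knowledge, this question has not been studied. The closest work concerns
super-stability in bipartite graphs. There, Kamiyama~\cite{Kamiyama24} proved
that deleting agents from one side is tractable, while the problem with a
budget on each side is NP-complete. Abraham, Bir\'o, and Manlove~\cite{ABM06}
proved the hardness of minimizing the number of blocking pairs in the roommates
problem. For strict lists of bounded length, that problem has a constant-factor
approximation~\cite{BMM12}. For constraint satisfaction problems, our question
corresponds to robust satisfiability, which was introduced by
Zwick~\cite{Zwick98} (see also~\cite{BK16}). Charikar, Makarychev, and
Makarychev~\cite{CMM09} obtained the loss $O(\sqrt{\varepsilon})$ for 2-SAT,
and the same loss is achievable for all Boolean promise problems with majority
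polymorphisms~\cite{BCGPZ26}.

We answer the question up to constant factors for lists of bounded length.
\begin{itemize}
\item
In bipartite graphs, a deterministic polynomial-time algorithm deletes
$O(\varepsilon^{1/2}n)$ agents (Theorem~\ref{thm:bipartite}).
\item
In general graphs, a randomized polynomial-time algorithm deletes
$O(\varepsilon^{1/3}n)$ agents in expectation (Theorem~\ref{thm:general}).
\item
Under the Unique Games Conjecture, for every sufficiently small fixed
$\varepsilon$, it is NP-hard to improve either bound by more than a constant
factor, even for lists of length at most five (Theorem~\ref{thm:hardness}).
\end{itemize}
A proof of the Unique Games Conjecture~\cite{Khot02} has recently been
announced~\cite{OpenAI26}. We keep the conjecture as an explicit hypothesis.
Under it, ties turn the problem that Tan solved exactly into one that is
NP-hard to approximate within any constant factor. Moreover, the roommates
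problem is strictly less robust than both its bipartite case and 2-SAT.
The same exponents hold if we count blocking pairs instead of deleted agents
(see Section~\ref{sec:preliminaries}). The algorithms apply to lists of any
length, with explicit bounds, but we do not claim that their dependence on the
length is optimal.

Our proofs have to overcome the following two difficulties.
\begin{itemize}
\item
Self-duality says that the stability inequalities are tight on the support of a
fractional solution. This fails once agents may be deleted. We replace it by an
inequality that controls the error at every threshold of the interval
representation of Teo and Sethuraman~\cite{TS98} (Lemma~\ref{lem:flux}).
In general graphs, we round near the threshold $1/2$ with a Gaussian
perturbation as in~\cite{CMM09}. The odd set inequalities and a random
hyperplane~\cite{GW95} together yield an integral matching.
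\item
Stable matchings are known to simulate comparator
gates~\cite{MS92,Subramanian94}. In our simulation, however, each value has to
be produced as often as it is consumed. We design a dictatorship test with this
property by letting the bias of the queries perform a random walk. Changing the
range of the walk gives the two exponents.
\end{itemize}

Section~\ref{sec:preliminaries} defines the problem.
Section~\ref{sec:lemmas} introduces the relaxation and proves the
error-tolerant self-duality. Section~\ref{sec:algorithms} presents the
algorithms, and Section~\ref{sec:hardness} proves the hardness results.

\section{Preliminaries}
\label{sec:preliminaries}

For a vector $x$ and a set $F$ of its indices, we write
$x(F) \coloneqq \sum_{e \in F}x(e)$. The length of an interval $I$ is denoted
by $|I|$.

An instance consists of a finite simple graph $G=(V,E)$ without isolated
vertices and, for each vertex $v$, a partition of the edges at $v$ into
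non-empty \emph{ties} $C(v,1),\dots,C(v,r_v)$, listed from best to worst.
A tie may consist of one edge. Define $\rk_v(e) \coloneqq i$ for
$e \in C(v,i)$, and $\rk_v(\emptyset) \coloneqq r_v+1$. Let $\Delta$ be the
maximum degree of $G$, and define
\[
n \coloneqq |V|, \qquad N \coloneqq \sum_{v \in V} r_v, \qquad
\Lambda \coloneqq \log_2(2\Delta).
\]
Notice that $n \le N \le \Delta n$. For a matching $\mu$, let $\mu(v)$ be the
edge of $\mu$ at $v$, or $\emptyset$ if there is none.

\begin{definition}
An edge $e$ \emph{blocks} a matching $\mu$ if $\rk_v(e) \le \rk_v(\mu(v))$ for
both vertices $v \in e$, and at least one of the two inequalities is strict.
A matching with no blocking edge is \emph{strongly stable}.
\end{definition}

\begin{definition}
A set $D \subseteq V$ is \emph{feasible} if $G-D$, with the inherited
preferences, has a strongly stable matching. We denote the minimum size of a
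feasible set by $\opt$.
\end{definition}

Whether $\opt=0$ can be decided in polynomial time, and a strongly stable
matching can be found in that case~\cite{Kamiyama25,Kunysz16}. Thus, in
Section~\ref{sec:algorithms}, we assume that $\opt \ge 1$.

A strongly stable matching in $G-D$ has at most $\Delta|D|$ blocking edges in
$G$. Conversely, given a matching with $b$ blocking edges, we obtain a feasible
set of size at most $2b$ by taking one end of each blocking edge together with
its partner. Hence, for bounded $\Delta$, all our theorems remain true, with
different constants, for minimizing the number of blocking edges.

\section{Useful Lemmas}
\label{sec:lemmas}

Our algorithms first choose a rank for each vertex, and then choose a matching.
A \emph{level function} assigns an integer $\ell(v) \in \{0,\dots,r_v+1\}$ to
each vertex $v$. An edge $e$ is \emph{tight} if $\rk_v(e)=\ell(v)$ for both
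$v \in e$. It is \emph{violated} if it is not tight and $\rk_v(e) \le \ell(v)$
for both $v \in e$. Define
$V_\ell \coloneqq \{v \in V \mid \ell(v) \le r_v\}$.

\begin{lemma} \label{lem:level}
Let $Z \subseteq V$ meet every violated edge, and let $\mu$ be a matching of
tight edges in $G-Z$. Let $D$ be the set of vertices in $Z \cup V_\ell$ that
are not covered by $\mu$. Then $\mu$ is strongly stable in $G-D$, and
$|D| \le |Z|+|V_\ell|-2|\mu|$.
\end{lemma}
\begin{proof}
Every vertex $v \notin D$ satisfies $v \notin Z$ and $\rk_v(\mu(v))=\ell(v)$.
Thus, a blocking edge in $G-D$ would be a violated edge disjoint from $Z$.
The bound holds since $\mu$ covers only vertices of $V_\ell$.
\end{proof}

For non-negative vectors $x \in \mathbb{R}^E$ and $d \in \mathbb{R}^V$, define
\[
t(v,i) \coloneqq d(v)+\sum_{j=1}^{i}x(C(v,j))
\qquad (v \in V,\ 0 \le i \le r_v).
\]
Define ${\bf Q}$ as the set of non-negative pairs $(x,d)$ such that
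\begin{align}
t(v,r_v) &\le 1 && (v \in V), \label{eq:degree}\\
t(v,\rk_v(e))+t(w,\rk_w(e)-1) &\ge 1
&& (\mbox{ordered pairs $(v,w)$ with $e=\{v,w\} \in E$}), \label{eq:stable}\\
x(\{e \in E \mid e \subseteq X\}) &\le (|X|-1)/2
&& (\mbox{$X \subseteq V$, $|X| \ge 3$ odd}). \label{eq:odd}
\end{align}
Setting $d=0$ gives the polytope of~\cite{Kamiyama25}. If $\mu$ is strongly
stable in $G-D$, then the characteristic vectors of $\mu$ and $D$ form a point
of ${\bf Q}$. Indeed, all the values $t(v,i)$ are then $0$ or $1$, and if both
terms of \eqref{eq:stable} were $0$, then $e$ would block $\mu$ in $G-D$.

In the rest of this section, we fix $(x,d) \in {\bf Q}$ and define
$k \coloneqq \max\{1,d(V)\}$. Notice that $k \le N$. Let $E_x$ be the set of
edges $e$ with $x(e)>0$. An \emph{arc} is an ordered pair $a=(v,w)$ such that
$e=\{v,w\} \in E_x$. With $i=\rk_v(e)$ and $j=\rk_w(e)$, define
\[
I_a=[\alpha_a,\beta_a] \coloneqq [t(v,i-1),\,t(v,i)], \qquad
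J_a=[\alpha'_a,\beta'_a] \coloneqq [1-t(w,j),\,1-t(w,j-1)].
\]
These are subintervals of $[0,1]$ of positive length, and \eqref{eq:stable}
gives $\alpha'_a \le \alpha_a$ and $\beta'_a \le \beta_a$. Define
\[
\sigma_e \coloneqq (\alpha_a-\alpha'_a)+(\beta_a-\beta'_a), \qquad
L_e \coloneqq \max\{|I_a|,|J_a|\}, \qquad
y(e) \coloneqq x(e)/L_e.
\]
These numbers do not depend on the orientation of $e$. We write $x_a,y_a$ for
$x(e),y(e)$, and we set $y \coloneqq 0$ outside $E_x$. Since $|I_a|=x(C(v,i))$,
we have
\begin{equation} \label{eq:y}
y(C) \le 1 \mbox{ for every tie $C$}, \qquad \mbox{and hence } y(E) \le N/2.
\end{equation}

Let $f_a$ and $\tilde f_a$ be the uniform probability densities on $I_a$ and
$J_a$, respectively. Define
\[
h_a(\theta) \coloneqq \int_{-\infty}^{\theta}(\tilde f_a-f_a).
\]
Each quantile of $J_a$ is at most the corresponding quantile of $I_a$, so
$h_a \ge 0$. Furthermore, $h_a$ vanishes outside $[0,1]$, and its integral is
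the difference $\sigma_e/2$ of the two midpoints.

\begin{lemma} \label{lem:flux}
For every real number $\theta$, we have $\sum_a x_a h_a(\theta) \le d(V)$.
In particular, $\sum_{e \in E_x}x(e)\sigma_e \le d(V)$.
\end{lemma}
\begin{proof}
Define $K_v \coloneqq [d(v),t(v,r_v)]$. The arcs that leave $v$ along a fixed
tie share their interval $I_a$, and their values $x_a$ sum to $|I_a|$.
These intervals tile $K_v$. In the same way, the intervals $J_a$ of the arcs
entering $v$ tile $1-K_v=[1-t(v,r_v),1-d(v)]$. Thus, almost everywhere,
\begin{equation} \label{eq:tile}
\sum_a x_a f_a=\sum_{v \in V}{\bf 1}_{K_v}, \qquad
\sum_a x_a \tilde f_a=\sum_{v \in V}{\bf 1}_{1-K_v}.
\end{equation}
The interval $1-K_v$ is a translate of $K_v$ whose left end is non-negative.
Hence it is shifted to the left by at most $d(v)$, and its part below $\theta$
is longer than that of $K_v$ by at most $d(v)$. Summing over $v$ proves the
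first statement. Integrating over $\theta \in [0,1]$ proves the second.
\end{proof}

When $d=0$, Lemma~\ref{lem:flux} says that $I_a=J_a$ for every arc. This is the
tightness obtained from duality in~\cite[Lemma~3]{Kamiyama25}. Since our bound
holds at every $\theta$, it also shows that $I_a$ and $J_a$ nearly coincide, on
average, inside a prescribed short interval.

\begin{lemma} \label{lem:overlap}
For every closed interval $T$ of length $\omega>0$,
\[
\sum_{v \in V}|K_v \cap T|-\sum_a y_a|I_a \cap J_a \cap T|
\le 4k+\sqrt{8kN\omega}.
\]
\end{lemma}
\begin{proof}
We have $x_a\min\{f_a,\tilde f_a\}=y_a{\bf 1}_{I_a \cap J_a}$. Thus, by
\eqref{eq:tile}, the left-hand side equals
$\sum_a x_a\int_T\max\{f_a-\tilde f_a,0\}$. Let $\delta>0$, and let $T'$ be
obtained by extending $T$ by $\delta$ on both sides. The arcs with
$|I_a|<\delta$ contribute at most $\delta$ per tie, and hence at most $N\delta$
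in total.

Assume that $|I_a| \ge \delta$ and $I_a \cap T \neq \emptyset$. On $I_a$, the
function $f_a$ is constant, and $\tilde f_a$ is non-increasing since
$\alpha'_a \le \alpha_a$. Thus, $h_a$ is concave and non-negative on $I_a$.
Let $H$ be its maximum on $I_a \cap T$. The integral
$\int_T\max\{f_a-\tilde f_a,0\}$ is the total decrease of $h_a$ on
$I_a \cap T$, so it is at most $H$. Take a subinterval of $I_a$ of length
$\delta$ containing the maximizer. It lies in $T'$, and by concavity the
integral of $h_a$ over it is at least $H\delta/2$. By Lemma~\ref{lem:flux},
these arcs therefore contribute at most
\[
\frac{2}{\delta}\int_{T'}\sum_a x_ah_a \le \frac{2k(\omega+2\delta)}{\delta}.
\]
The choice $\delta=\sqrt{2k\omega/N}$ gives the lemma.
\end{proof}

\section{Algorithms}
\label{sec:algorithms}

A \emph{fractional matching} is a non-negative edge vector whose sum at every
vertex is at most $1$. We use the fact that such a vector is a convex
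combination of matchings if its support is bipartite, or if it satisfies
\eqref{eq:odd}~\cite{Edmonds65}.

\subsection{Bipartite graphs}

\begin{theorem} \label{thm:bipartite}
If $G$ is bipartite, then we can find, in deterministic polynomial time, a set
$D$ of size $O(\sqrt{N \cdot \opt})$ and a strongly stable matching in $G-D$.
\end{theorem}
\begin{proof}
Find $(x,d) \in {\bf Q}$ minimizing $d(V)$. (Here \eqref{eq:odd} is redundant.)
Then $k \le \opt$. As in~\cite{TS98}, choose $\theta$ uniformly from $(0,1)$,
and set $\theta_v \coloneqq \theta$ on one side of $G$ and
$\theta_v \coloneqq 1-\theta$ on the other. Almost surely,
$\theta_v \neq t(v,i)$ for all $v,i$. Let $\ell(v)$ be the least $i$ with
$t(v,i)>\theta_v$, or $r_v+1$ if there is none.

If an edge $e=\{v,w\}$ satisfied $\rk_v(e)<\ell(v)$ and
$\rk_w(e) \le \ell(w)$, then the left-hand side of \eqref{eq:stable} would be
less than $\theta_v+\theta_w=1$. Thus, no edge is violated. We apply
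Lemma~\ref{lem:level} with $Z=\emptyset$ and a maximum matching $\mu$ of tight
edges.

By \eqref{eq:y}, the restriction of $y$ to the tight edges is a fractional
matching. The edge of an arc $a$ is tight with probability $|I_a \cap J_a|$.
Hence $2\Ex|\mu| \ge \sum_a y_a|I_a \cap J_a|$. Furthermore,
$\Ex|V_\ell|=\sum_v t(v,r_v) \le k+\sum_v|K_v|$. Lemma~\ref{lem:overlap} with
$T=[0,1]$ now gives $\Ex|D| \le 5k+\sqrt{8kN}=O(\sqrt{kN})$. Only $O(N)$ level
functions arise as $\theta$ varies, and we can try all of them.
\end{proof}

\subsection{General graphs}

In a general graph, there are no two sides that could use the thresholds
$\theta$ and $1-\theta$. We use vectors in their place.

For each $v \in V$ and $0 \le i \le r_v$, we introduce two \emph{symbols} of
$v$, namely $p=(v,i)$ and its negation $\bar p$. Define
$t(\bar p) \coloneqq 1-t(p)$. The \emph{implications} are
$(v,i-1) \to (v,i)$ for $1 \le i \le r_v$, and
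\[
\overline{(w,j)} \to (v,i-1), \qquad \overline{(w,j-1)} \to (v,i)
\]
for every ordered pair $(v,w)$ with $e=\{v,w\} \in E$, where $i=\rk_v(e)$ and
$j=\rk_w(e)$. There are at most $4N$ symbols, and at most $\Delta$ implications
leave each of them.

We minimize $d(V)$ over $(x,d) \in {\bf Q}$ and unit vectors $u(p)$ satisfying
$u(\bar p)=-u(p)$ and
\begin{equation} \label{eq:sdp}
\|u(p)-u(q)\|^2 \le 4(t(q)-t(p)) \qquad \mbox{for every implication $p \to q$}.
\end{equation}
For an integral point of ${\bf Q}$, the one-dimensional vectors $u(p)=2t(p)-1$
satisfy \eqref{eq:sdp}. Thus, the value of this semidefinite program is at most
$\opt$.

The inequalities \eqref{eq:odd} can be separated in polynomial
time~\cite{PR82}. Furthermore, the program has a feasible point with
inverse-polynomial slack in every inequality and in positive definiteness.
Namely, take $d \equiv 7/8$ and $x \equiv 1/(16n)$, and let the inner product
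of two distinct vectors $u(v,i),u(w,j)$ be $1-1/(16n)$ if $v=w$, and $0$
otherwise. Thus, the ellipsoid method~\cite{GLS93} finds a feasible solution
with $d(V) \le \opt+1$ in polynomial time.

Algorithm~\ref{alg:main} rounds this solution. We describe it with exact real
arithmetic. Since each $X(p)$ has density at most $1/\eta$, polynomially many
bits determine all the truth values, except with exponentially small
probability.

\begin{algorithm}[ht]
Find a feasible solution $(x,d,u)$ with $d(V) \le \opt+1$.\\
Set $k \coloneqq \max\{1,d(V)\}$ and
$\eta \coloneqq \frac14\big(k/(N\Lambda^2)\big)^{1/3}$.\\
Draw a standard Gaussian vector $g$, and set
$X(p) \coloneqq t(p)-\frac12+\eta\langle g,u(p)\rangle$ for every symbol $p$.\\
Declare $p=(v,i)$ \emph{true} if $X(p)>0$, and \emph{false} otherwise. Give
$\bar p$ the opposite value.\\
Let $\ell(v)$ be the least $i$ such that $(v,i)$ is true, or $r_v+1$ if there
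is none.\\
Say that a symbol $p$ \emph{fails} if $p$ is true and some $q$ with $p \to q$
is false. Let $Z$ be the set of vertices having a failing symbol.\\
Find a maximum matching $\mu$ of tight edges in $G-Z$.\\
Output $\mu$ and the set $D$ of Lemma~\ref{lem:level}.
\caption{Algorithm for finding a small feasible set}
\label{alg:main}
\end{algorithm}

Notice that $\eta \le 1/4$ and $X(\bar p)=-X(p)$. Let $\nu$ be the normal
distribution with mean $1/2$ and variance $\eta^2$. Every symbol $p$ is true
with probability $\nu((-\infty,t(p)])$. The next lemma is a version of the
2-SAT analysis of~\cite{CMM09}, in which all the implications leaving a symbol
are treated together.

\begin{lemma} \label{lem:fail}
Every symbol fails with probability $O(\eta\Lambda)$.
\end{lemma}
\begin{proof}
Fix $p$, and let $Y \coloneqq \langle g,u(p)\rangle$. For an implication
$p \to q$, let $\kappa \coloneqq \|u(p)-u(q)\|$. The component of $u(p)-u(q)$
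along $u(p)$ is $\kappa^2/2$. Thus,
$\langle g,u(p)-u(q)\rangle=\kappa^2Y/2+\kappa Y_q$, where $Y_q$ is a centered
Gaussian of variance at most $1$, and the family $(Y_q)_q$ is independent of
$Y$. If $\eta Y \le 1/4$, then \eqref{eq:sdp} gives
\[
X(p)-X(q) \le -\kappa^2/4+\kappa^2/8+\eta\kappa Y_q \le 2\eta^2Y_q^2.
\]
Hence, if $p$ fails, then $\eta Y>1/4$ or
$0 \le X(p) \le 2\eta^2\max_qY_q^2$. The first event has probability at most
$4\eta$. Since $X(p)$ is independent of $(Y_q)_q$ and has density at most
$1/\eta$, the second has probability at most
$2\eta\,\Ex\max_qY_q^2=O(\eta\Lambda)$.
\end{proof}

For an arc $a$ with edge $e$, define $\nu_e \coloneqq \nu(I_a \cap J_a)$.
By the symmetry of $\nu$, this does not depend on the orientation of $e$.
The main step of the analysis is the following lemma, whose proof is postponed
to Section~\ref{sec:matching}.

\begin{lemma} \label{lem:matching}
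$\Ex|\mu| \ge \sum_{e \in E_x}y(e)\nu_e-O(\eta\Lambda N+\sqrt{kN/\eta})$.
\end{lemma}

\begin{theorem} \label{thm:general}
Algorithm~\ref{alg:main} runs in polynomial time and outputs a set $D$ and a
strongly stable matching in $G-D$, where
\[
\Ex|D|=O\big((N^2\Lambda\cdot\opt)^{1/3}\big).
\]
In particular, if $\Delta$ is bounded and $\opt \le \varepsilon n$, then
$\Ex|D|=O(\varepsilon^{1/3}n)$.
\end{theorem}
\begin{proof}
Let $e=\{v,w\}$ be violated, say $i=\rk_v(e)<\ell(v)$ and
$j=\rk_w(e) \le \ell(w)$. Then $(v,i)$ and $(w,j-1)$ are false, so
$\overline{(w,j-1)}$ fails and $w \in Z$. Thus, Lemma~\ref{lem:level} applies.

By Lemma~\ref{lem:fail}, $\Ex|Z|=O(\eta\Lambda N)$. If
$v \in V_\ell \setminus Z$, then $(v,r_v)$ is true. Furthermore,
$\nu((-\infty,d(v)]) \le 4d(v)+\nu((-\infty,1/4]) \le 4d(v)+4\eta$. Hence
\[
\Ex|V_\ell| \le \sum_{v \in V}\nu(K_v)+O(k+\eta\Lambda N).
\]

The distribution $\nu$ is a mixture of the uniform distributions on
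$[1/2-\eta S,1/2+\eta S]$, where $S$ is the length of a standard Gaussian
vector in $\mathbb{R}^3$. We have $\Ex[1/S]=\sqrt{2/\pi}<1$. Apply
Lemma~\ref{lem:overlap} to these intervals, divide by $2\eta S$, and take the
expectation. This gives
\[
\sum_{v \in V}\nu(K_v)-2\sum_{e \in E_x}y(e)\nu_e
\le 2k/\eta+2\sqrt{kN/\eta}.
\]
Together with Lemmas~\ref{lem:level} and \ref{lem:matching}, we obtain
\[
\Ex|D|=O\big(\eta\Lambda N+\sqrt{kN/\eta}+k/\eta\big).
\]
If $k\Lambda \le N$, then each of the three terms is $O((kN^2\Lambda)^{1/3})$.
Otherwise, $|D| \le N \le (kN^2\Lambda)^{1/3}$. Since $k \le 2\,\opt$, the
theorem follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:matching}}
\label{sec:matching}

We call a tie $C(v,i)$ \emph{active} if $(v,i-1)$ is false and $(v,i)$ is true.
An edge of $E_x$ is \emph{active} if its ties at both ends are active.

\begin{claim} \label{claim:active}
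Every edge $e \in E_x$ is active with probability at least
$\nu_e-O(\eta\Lambda)$.
\end{claim}
\begin{proof}
Let $a=(v,w)$ be an arc of $e$, and let $i=\rk_v(e)$ and $j=\rk_w(e)$.
We can assume that $I_a \cap J_a=[\alpha_a,\beta'_a]$ is non-empty. The
probability that $\overline{(w,j-1)}$ is true and $(v,i-1)$ is false is at
least $\nu((-\infty,\beta'_a])-\nu((-\infty,\alpha_a])=\nu_e$. If, in addition,
neither $\overline{(w,j-1)}$ nor $\overline{(w,j)}$ fails, then $(v,i)$ and
$(w,j)$ are true, and $e$ is active. Now apply Lemma~\ref{lem:fail}.
\end{proof}

A vertex $v \notin Z$ has no active tie other than $C(v,\ell(v))$. Thus, the
active edges disjoint from $Z$ are tight, and $y$ is a fractional matching on
them. It may violate the odd set inequalities, so we discard some edges. The
following random choices are used only in the analysis.

Independently of $g$ and of each other, choose $b$ uniformly from
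$[1-2\eta,1-\eta]$ and a standard Gaussian vector $g'$. A tie $C$ is
\emph{long} if $x(C)>b$, and \emph{short} otherwise. For $C=C(v,i)$, define
$s(C) \coloneqq u(v,i-1)+u(v,i)$. By \eqref{eq:sdp},
\begin{equation} \label{eq:norm}
\|s(C)\|^2=4-\|u(v,i-1)-u(v,i)\|^2 \ge 4(1-x(C)).
\end{equation}
The \emph{color} of a short tie $C$ is the sign of $\langle g',s(C)\rangle$.
An edge of $E_x$ is \emph{good} if its two ties are both long, or are both
short and have different colors. Let $\rho_e$ be the probability that $e$ is
not good.

\begin{claim} \label{claim:good}
$\sum_{e \in E_x}y(e)\nu_e\rho_e \le 3\sqrt{kN/\eta}$.
\end{claim}
\begin{proof}
Let $C=C(v,i)$ and $C'=C(w,j)$ be the ties of $e$, and let $a=(v,w)$.
By \eqref{eq:sdp},
\begin{align*}
\|s(C)+s(C')\| &\le \|u(v,i-1)+u(w,j)\|+\|u(v,i)+u(w,j-1)\|\\
&\le 2\sqrt{\alpha_a-\alpha'_a}+2\sqrt{\beta_a-\beta'_a}
\le \sqrt{8\sigma_e}.
\end{align*}
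If both ties are short, then the probability that their colors agree is the
angle between $s(C)$ and $-s(C')$ divided by $\pi$. This is at most
$\sqrt{8\sigma_e}/\|s(C)\|$.

Assume that $L_e \le 1/2$. Then both ties are short, and \eqref{eq:norm} gives
$\rho_e \le 2\sqrt{\sigma_e}$. Since $\nu_e \le L_e/\eta$, we also have
$y(e)\nu_e \le x(e)/\eta$.

Assume that $L_e>1/2$. Since $|x(C)-x(C')| \le \sigma_e$, exactly one of the
ties is long with probability at most
$\min\{1,\sigma_e/\eta\} \le \sqrt{\sigma_e/\eta}$. If $C$ is short, then
$\|s(C)\|^2 \ge 4\eta$. Thus, $\rho_e \le 3\sqrt{\sigma_e/\eta}$. In this case,
$y(e)\nu_e \le 2x(e)$.

In both cases, $y(e)\nu_e\rho_e^2 \le 18x(e)\sigma_e/\eta$.
By Lemma~\ref{lem:flux}, these numbers sum to at most $18k/\eta$. Since
$\sum_e y(e)\nu_e \le N/2$ by \eqref{eq:y}, the Cauchy--Schwarz inequality
proves the claim.
\end{proof}

Let $F$ be the set of good active edges disjoint from $Z$. Between two active
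ties of a vertex, some symbol of this vertex fails. Thus, a vertex in $Z$ has
at most twice as many active ties as failing symbols. By \eqref{eq:y} and
Lemma~\ref{lem:fail}, the expected $y$-weight of the active edges meeting $Z$
is $O(\eta\Lambda N)$. Being good is independent of being active. Hence
Claims~\ref{claim:active} and \ref{claim:good} and \eqref{eq:y} give
\[
\Ex\,y(F) \ge \sum_{e \in E_x}y(e)\nu_e-O\big(\eta\Lambda N+\sqrt{kN/\eta}\big).
\]

Each vertex outside $Z$ has at most one active tie. Thus, $F$ splits into two
vertex-disjoint parts, $F_{\rm short}$ and $F_{\rm long}$, according to the
type of the ties. The colors make $F_{\rm short}$ bipartite, so it contains a
matching of size at least $y(F_{\rm short})$. The restriction of $x$ to
$F_{\rm long}$ satisfies \eqref{eq:odd}, so $F_{\rm long}$ contains a matching
of size at least $x(F_{\rm long}) \ge (1-2\eta)y(F_{\rm long})$. Therefore,
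$|\mu| \ge y(F)-\eta N$, and Lemma~\ref{lem:matching} follows.

\section{Hardness}
\label{sec:hardness}

The notation of Sections~\ref{sec:lemmas} and \ref{sec:algorithms} is not used
in this section.

A \emph{unique game} with $R$ labels is a bipartite multigraph with sides
$U,U'$, in which all the vertices of $U$ have the same degree and each edge
carries a permutation $\pi$ of $\{1,\dots,R\}$. A labeling $L$ satisfies the
edge $(u,v,\pi)$, where $u \in U$, if $L(u)=\pi(L(v))$. The \emph{value} of the
game is the largest fraction of edges satisfied by a labeling. We use the
Unique Games Conjecture in the following standard
form~\cite{Khot02,KR08,KKMO07}: for every $\zeta>0$, there is $R$ such that it
is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

Our reduction passes through an intermediate problem.

\begin{definition}
A \emph{literal} is a Boolean variable, a negated variable, or a constant $0$
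or $1$. A \emph{gate} is a tuple $(z_1,z_2;z_3,z_4)$ of literals, with
\emph{inputs} $z_1,z_2$ and \emph{outputs} $z_3,z_4$. An assignment satisfies
it if $z_3=z_1 \wedge z_2$ and $z_4=z_1 \vee z_2$. A \emph{balanced network} is
a list of gates in which each literal occurs as an input exactly as often as it
occurs as an output. It is \emph{monotone} if it contains no negated variable.
We denote the minimum number of unsatisfied gates by $\unsat$.
\end{definition}

The next two lemmas are proved in Sections~\ref{sec:gadget} and \ref{sec:test}.

\begin{lemma} \label{lem:gadget}
There is an absolute constant $c_1>0$ with the following property. From a
balanced network with $M$ gates, we can construct in polynomial time an
instance with $\Delta \le 5$, $6M \le n \le 10M$, and
$c_1\,\unsat \le \opt \le 6\,\unsat$. If the network is monotone, then the
graph is bipartite.
\end{lemma}

\begin{lemma} \label{lem:test}
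There is an absolute constant $c_2>0$ such that, under the Unique Games
Conjecture, the following holds for every even $W \ge 4$. For balanced networks
with $M$ gates, it is NP-hard to distinguish $\unsat \le 10M/W^3$ from
$\unsat \ge c_2M/W$. For monotone balanced networks, it is NP-hard to
distinguish $\unsat \le 10M/W^2$ from $\unsat \ge c_2M/W$.
\end{lemma}

\begin{theorem} \label{thm:hardness}
Assume the Unique Games Conjecture. There is an absolute constant $c>0$ such
that, for every sufficiently small fixed $\varepsilon>0$, the following
problems are NP-hard on instances with $\Delta \le 5$.
\begin{description}
\item[(H1)] Distinguishing $\opt \le \varepsilon n$ from
$\opt \ge c\,\varepsilon^{1/3}n$.
\item[(H2)] Distinguishing $\opt \le \varepsilon n$ from
$\opt \ge c\,\varepsilon^{1/2}n$ when $G$ is bipartite.
\end{description}
\end{theorem}
\begin{proof}
For (H1), let $W \ge 4$ be the least even integer with
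$10/W^3 \le \varepsilon$. Lemma~\ref{lem:gadget} maps the two cases of
Lemma~\ref{lem:test} to $\opt \le 60M/W^3 \le \varepsilon n$ and
$\opt \ge c_1c_2n/(10W)=\Omega(\varepsilon^{1/3}n)$. For (H2), use monotone
networks and the least even $W \ge 4$ with $10/W^2 \le \varepsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gadget}}
\label{sec:gadget}

As in~\cite{MS92,Subramanian94}, a gate is represented by an edge. Ties are
used to make the copies of a variable agree, and the copies are connected by an
expander as in~\cite{PY91}. We use the following standard fact
(see~\cite{HLW06}). There is $\phi>0$ such that, for every $s$, we can
construct in time polynomial in $s$ a simple graph on $s$ vertices, with
maximum degree at most $3$, in which at least $\phi|S|$ edges leave every set
$S$ of at most $s/2$ vertices.

\paragraph{Construction.}
Every vertex has at most three ties, called \emph{top}, \emph{middle}, and
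\emph{bottom}. Empty ties are omitted.

For each gate, create a \emph{positive} vertex, which owns the occurrences
$z_1,z_3$, and a \emph{negative} vertex, which owns $z_2,z_4$. Join them by a
\emph{gate edge}, which is in the middle tie of both.

Since the network is balanced, we can pair the output occurrences with the
input occurrences of the same literal. For each pair, create a \emph{wire}
carrying this literal. This is a directed path from the owner of the output to
the owner of the input (possibly the same vertex). It has two or three new
inner vertices, which are given signs so that the signs alternate along the
wire. Each wire edge is in the bottom tie of the vertex it leaves, and is the
only top edge of the vertex it enters.

We say that a wire \emph{has value} $1$ (resp.\ $0$) in an edge set if this set
contains exactly those edges of the wire that leave positive (resp.\ negative)
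vertices. A vertex is \emph{low} if the set contains its outgoing wire edge.
In each wire, fix one positive and one negative inner vertex as its
\emph{ports}. If the wire carries a variable $\xi$ or its negation, then its
\emph{$b$-port} is the port that is low when the value of the wire corresponds
to $\xi=b$.

For each variable, place an expander on the wires carrying it or its negation.
For each expander edge, order its two wires as $P,P'$. For $b=0,1$, join the
$b$-port of $P$ to the $(1-b)$-port of $P'$ by a \emph{guard edge}. This edge
is in the bottom tie of its end in $P$, which we call its \emph{base}, and in
the middle tie of its end in $P'$. For a wire carrying a constant, take the
port that is low when the wire has the incorrect value. Join it to a new
\emph{pendant} vertex by a guard edge. The port is the base of this edge and
has it in its bottom tie.

There are $2M$ wires, so $6M \le n \le 10M$. All the degrees are at most $5$.
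If the network is monotone, then every edge between non-pendant vertices joins
opposite signs, so the graph is bipartite.

\paragraph{The upper bound on $\opt$.}
Take an optimal assignment. Choose wire edges so that each wire has the value
of its literal, and choose the gate edges of the gates with $(z_1,z_2)=(1,0)$.
Each inner vertex meets exactly one chosen edge. The top, middle, and bottom
edges of the positive vertex of a gate are chosen when $z_1=0$,
$(z_1,z_2)=(1,0)$, and $z_3=1$, respectively. For the negative vertex, the
conditions are $z_2=1$, $(z_1,z_2)=(1,0)$, and $z_4=0$. Thus, each vertex of a
satisfied gate meets exactly one chosen edge.

For each unsatisfied gate, delete its two vertices and the at most four inner
vertices joined to them by chosen edges. The remaining chosen edges form a
matching that covers all the remaining non-pendant vertices. An unchosen wire
edge does not block it, because the vertex it leaves is matched by a top or
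middle edge. A remaining guard edge or unchosen gate edge has a non-pendant end
that is matched by its top edge, so it does not block either. Hence
$\opt \le 6\,\unsat$.

\paragraph{The lower bound on $\opt$.}
Let $\mu$ be strongly stable in $G-D$. Let $v$ be a non-pendant vertex at
distance more than $1$ from $D$. Then $v$ is neither unmatched nor matched by a
guard edge with base $v$. Otherwise, the outgoing wire edge of $v$, which is
the only top edge of its other end, would block $\mu$.

Call a wire \emph{clean} if all its vertices, including its ends, are at
distance more than $2$ from $D$. All but $O(|D|)$ wires are clean. By the
previous paragraph, every vertex of a clean wire is matched by a wire edge or a
gate edge. Hence a clean wire has a value in $\mu$. We have the following
properties.
\begin{itemize}
\item
Two clean wires adjacent in an expander give the same value to their variable.
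Otherwise, both ends of one of their guard edges are low, and this edge blocks
$\mu$.
\item
A clean wire carrying a constant has the correct value. Otherwise, the edge to
its pendant vertex blocks $\mu$.
\item
If all the wires at a gate are clean, then their values $z_1,\dots,z_4$ satisfy
the gate. Indeed, if the gate edge is in $\mu$, then the values are
$(1,0;0,1)$. Otherwise, $z_3=z_1$ and $z_4=z_2$. In this case,
$(z_1,z_2) \neq (1,0)$, since the gate edge would block $\mu$ if both its ends
were low.
\end{itemize}

Give arbitrary values to the other wires, using the correct value for a
constant. Assign to each variable the value given by a majority of its wires.
Call a wire \emph{wrong} if it disagrees with this assignment. Every expander
edge with exactly one wrong end has an end that is not clean. Thus, the number
of wrong wires is at most $3/\phi$ times the number of wires that are not
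clean. Every unsatisfied gate has a wire that is wrong or not clean. Hence
$\unsat=O(|D|)$, and Lemma~\ref{lem:gadget} follows.

\subsection{Proof of Lemma~\ref{lem:test}}
\label{sec:test}

We follow the framework of~\cite{KKMO07} for turning a dictatorship test into a
reduction. We first recall the analytic tools.

Fix $p \in (0,1)$, and equip $\{0,1\}^R$ with the \emph{$p$-biased} measure,
in which the coordinates are independent with mean $p$. Let $T_\rho f(a)$ be
the expectation of $f$ after each coordinate of $a$ is independently resampled
with probability $1-\rho$. Let $\partial_if$ be the value of $f$ with the
$i$th coordinate set to $1$ minus its value with this coordinate set to $0$.
Define $\Inf_i(f) \coloneqq p(1-p)\Ex(\partial_if)^2$, which is convex in $f$.
The constants in the following facts do not depend on $R$.
\begin{description}
\item[(F1)]
If $f$ takes values in $[0,1]$ and $0<\gamma<1$, then
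$\sum_i\Inf_i(T_{\sqrt{1-\gamma}}f) \le 1/\gamma$~\cite{ODonnell14}.
\item[(F2)]
For every $\rho \in (0,1)$, there is $q \in (2,3]$ such that
$\|T_\rho f\|_q \le \|f\|_2$ for all $f$~\cite[Chapter~10]{ODonnell14}.
\item[(F3)]
For every $\rho \in [0,1)$ and $\delta>0$, there is $\tau>0$ such that every
$f$ with values in $[0,1]$ and $\max_i\Inf_i(f) \le \tau$ satisfies
$\Ex[f\,T_\rho f] \le \Gamma_\rho(\Ex f)+\delta$~\cite[Theorem~4.4]{MOO10}.
Here $\Gamma_\rho(m) \coloneqq \Pr[Y_1 \le \theta,\,Y_2 \le \theta]$, where
$Y_1,Y_2$ are standard Gaussians with correlation $\rho$ and
$\Pr[Y_1 \le \theta]=m$.
\end{description}
There is an absolute constant $c_0 \in (0,1/2]$ such that
\begin{equation} \label{eq:gauss}
m-\Gamma_\rho(m) \ge c_0\sqrt{1-\rho}
\qquad (1/4 \le m \le 3/4,\ 0 \le \rho<1).
\end{equation}
To see this, let $r=\sqrt{(1-\rho)/2}$. The variables $(Y_1+Y_2)/2$ and
$(Y_2-Y_1)/2$ are independent, with variances $1-r^2$ and $r^2$. We have
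$Y_1 \le \theta<Y_2$ whenever the first is within $r$ of $\theta$ and the
second exceeds $r$. Since $|\theta|<1$, this has probability $\Omega(r)$.

\paragraph{Construction.}
We treat the two statements of the lemma together. Define
\[
\begin{array}{lll}
\mbox{monotone case:} & \lambda \coloneqq 1/W, & p_j \coloneqq j\lambda,\\
\mbox{general case:} & \lambda \coloneqq 1/W^2, &
p_j \coloneqq 1/2+(j-W/2)\lambda,
\end{array}
\]
for $0 \le j \le W$. Let $\gamma \coloneqq \lambda/W$ and
$\delta \coloneqq c_0/(8W)$. Below we choose $\tau \in (0,1)$ depending only on
$W$. We start from a unique game with $\zeta \coloneqq \gamma\tau^2/(8W)$.

For each $v \in U'$, each \emph{layer} $j \in \{0,\dots,W\}$, and each
$a \in \{0,1\}^R$, we have a literal $[v,j,a]$. These are distinct variables,
with the following exceptions. In the monotone case, $[v,0,a]$ is the constant
$0$ and $[v,W,a]$ is the constant $1$. In the general case,
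$[v,W/2,{\bf 1}-a]$ is the negation of $[v,W/2,a]$.

A random gate is generated as follows.
\begin{enumerate}
\item
Choose a \emph{type} $j$ uniformly from $\{0,\dots,W-1\}$.
\item
If $j \ge 1$, choose strings $a,b$ whose coordinate pairs are independent and
equal $00,01,10,11$ with probabilities
$1-p_j-\lambda,\ \lambda,\ \lambda,\ p_j-\lambda$. Take the four strings
$a,\ b,\ a \wedge b,\ a \vee b$, in the layers $j,\ j,\ j-1,\ j+1$.

If $j=0$, choose independent uniform numbers
$\theta_1,\dots,\theta_R \in [0,1)$. Take four strings in the layers
$0,\ W,\ 1,\ W-1$, where the string in layer $l$ has a $1$ in coordinate $i$ if
and only if $\theta_i<p_l$.
\item
A string in layer $l$ is now $p_l$-biased. Independently for each of the four
strings, resample each coordinate from this bias with probability $\gamma$.
\item
Choose $u \in U$ uniformly. Independently for each of the four strings, choose
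a uniform edge $(u,v,\pi)$ at $u$, and turn the string $a'$ in layer $l$ into
the literal $[v,l,a' \circ \pi]$, where $(a' \circ \pi)_i=a'_{\pi(i)}$.
These four literals, in order, form the gate.
\end{enumerate}
All the probabilities are rational with a common denominator of polynomial
magnitude. The network lists each gate with multiplicity proportional to its
probability.

Over all the types, each of the layers $0$ and $W$ occurs once as an input and
once as an output. Every other layer occurs twice as an input and twice as an
output. The distribution of a literal depends only on its layer. Thus, the
network is balanced.

\paragraph{Completeness.}
Let $L$ satisfy at least a $1-\zeta$ fraction of the edges. Give $[v,j,a]$ the
value $a_{L(v)}$. This respects the negations and the constants that occur in
the network. Except with probability $4\zeta+4\gamma$, the four values in a
gate are the coordinates $L(u)$ of the four strings of Step~2. These
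coordinates always satisfy a gate of type $j \ge 1$. They violate a gate of
type $0$ only if $\theta_{L(u)} \in [p_0,p_1) \cup [p_{W-1},p_W)$. Hence the
fraction of unsatisfied gates is at most
$4\zeta+4\gamma+2\lambda/W \le 10\gamma$, as required.

\paragraph{Soundness.}
Assume that the game has value at most $\zeta$, and fix an assignment. Let
$f_{v,j}(a)$ be the value of $[v,j,a]$. For $u \in U$, let $f_{u,j}(a)$ be the
average of $f_{v,j}(a \circ \pi)$ over the edges $(u,v,\pi)$ at $u$. In layer
$j$, we use the $p_j$-biased measure. Define
$h_{w,j} \coloneqq T_{\sqrt{1-\gamma}}f_{w,j}$ for $w \in U \cup U'$.
Call $u \in U$ \emph{influential} if $\Inf_i(h_{u,j})>\tau$ for some $i$ and
some $2 \le j \le W-2$.

\begin{claim} \label{claim:decode}
At most half of the vertices in $U$ are influential.
\end{claim}
\begin{proof}
Label each influential $u$ by a witnessing coordinate $i$. For $v \in U'$, let
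$S_v$ be the set of coordinates with influence at least $\tau/2$ on $h_{v,j}$
for some $2 \le j \le W-2$. By (F1), $|S_v| \le 2W/(\gamma\tau)$. Label $v$ by
a random element of $S_v$, if there is one. Since influences are convex and at
most $1$, at least a $\tau/2$ fraction of the edges $(u,v,\pi)$ at an
influential $u$ satisfy $\pi^{-1}(i) \in S_v$. If the claim were false, the
expected fraction of satisfied edges would exceed
$\frac12\cdot\frac{\tau}{2}\cdot\frac{\gamma\tau}{2W}=\zeta$.
\end{proof}

From now on, fix a vertex $u \in U$ that is not influential. Define
$g_j \coloneqq T_{1-\gamma}f_{u,j}$ and $m_j \coloneqq \Ex g_j$. Given $u$ and
the strings of Step~2, the four values in a gate are independent bits, and a
string $a$ in layer $l$ gives a bit of mean $g_l(a)$. Let $\err_j$ be the
probability that the gate is unsatisfied, given $u$ and the type $j$. Define
$\err \coloneqq \sum_{j=0}^{W-1}\err_j$. By Claim~\ref{claim:decode}, the lemma
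holds with $c_2=c_0/96$ once we prove
\begin{equation} \label{eq:goal}
\err \ge c_0/48.
\end{equation}

For $j \ge 1$, let $s_j$ be the probability that $(z_1,z_2)=(1,0)$, given $u$
and the type $j$. Then $z_1 \wedge z_2$ and $z_1 \vee z_2$ have the means
$m_j-s_j$ and $m_j+s_j$. Thus,
\begin{equation} \label{eq:slope}
|m_{j\pm1}-m_j| \le s_j+\err_j.
\end{equation}
The next claim is the heart of the test. It says that the failure probability
of a gate is comparable to, or larger than, the probability that its inputs
differ.

\begin{claim} \label{claim:triple}
If $\tau$ is sufficiently small, then $s_j \le 4\,\err_j+\delta$ for all
$2 \le j \le W-2$.
\end{claim}
\begin{proof}
Write $p=p_j$ and $g=g_j$. Consider two distributions of three strings $a,b,c$
with independent coordinates. The probability of each pattern $a_ib_ic_i$ is as
follows.
\[
\begin{array}{c|cccc}
 & 000 & 100,\ 010,\ 001 & 110,\ 101,\ 011 & 111\\ \hline
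\Pr_\wedge & 1-p-2\lambda & \lambda & 0 & p-\lambda\\
\Pr_\vee & 1-p-\lambda & 0 & \lambda & p-2\lambda
\end{array}
\]
Under both distributions, any two of the strings are distributed as $a,b$ in
Step~2. Given the strings, let $A,B,C$ be independent bits with the means
$g(a),g(b),g(c)$.

Under $\Pr_\wedge$, we have $a \wedge b=a \wedge c$. Let $Y$ be a further
independent bit of mean $g_{j-1}(a \wedge b)$. Each of the events
$Y \neq A \wedge B$ and $Y \neq A \wedge C$ has probability at most $\err_j$,
and one of them occurs if $(A,B,C)=(1,1,0)$. Under $\Pr_\vee$, we have
$a \vee b=b \vee c$, and the same argument applies to $A \vee B$ and
$B \vee C$. Hence
\[
\Pr\nolimits_\wedge[(A,B,C)=(1,1,0)] \le 2\,\err_j, \qquad
\Pr\nolimits_\vee[(A,B,C)=(1,0,0)] \le 2\,\err_j.
\]
Now $s_j=\Pr_\wedge[A=1,\,C=0]$ is the sum of the $\Pr_\wedge$-probabilities of
$(1,1,0)$ and $(1,0,0)$. In the expansion of $A(1-B)(1-C)$, only the product
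$ABC$ can have different expectations under the two distributions. Therefore,
\[
s_j \le 4\,\err_j+
\big|\Ex_\wedge[g(a)g(b)g(c)]-\Ex_\vee[g(a)g(b)g(c)]\big|.
\]

To bound the last term, switch the coordinates from $\Pr_\vee$ to $\Pr_\wedge$
one at a time. The two rows of the table differ by $\lambda$ on the patterns of
odd weight and by $-\lambda$ on the others. Thus, switching coordinate $i$
changes the expectation by
$\lambda\,\Ex[\partial_ig(a)\,\partial_ig(b)\,\partial_ig(c)]$. Each string
remains $p$-biased throughout. By H\"older's inequality, the last term is at
most $\sum_i\Ex|\partial_ig|^3$.

Let $q$ be given by (F2) for $\rho=\sqrt{1-\gamma}$. We have
$\partial_ig=\rho\,T_\rho\,\partial_ih_{u,j}$ and $|\partial_ig| \le 1$. Thus,
by (F2) and (F1),
\[
\sum_i\Ex|\partial_ig|^3 \le \sum_i\Ex|\partial_ig|^q
\le \sum_i\Big(\frac{\Inf_i(h_{u,j})}{p(1-p)}\Big)^{q/2}
\le \frac{\tau^{q/2-1}}{\gamma\,(p(1-p))^{q/2}}.
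\]
This is at most $\delta$ if $\tau$ is sufficiently small in terms of $W$.
\end{proof}

Every pair of consecutive layers in $\{1,\dots,W-1\}$ contains a layer in
$\{2,\dots,W-2\}$. Thus, \eqref{eq:slope} and Claim~\ref{claim:triple} give
\begin{equation} \label{eq:variation}
\sum_{j=1}^{W-2}|m_{j+1}-m_j| \le 2\sum_{j=2}^{W-2}(s_j+\err_j)
\le 10\,\err+c_0/4.
\end{equation}
We finish by distinguishing three cases.

{\bf Case~1: the monotone case.}
A gate of type $0$ has the inputs $0$ and $1$. Hence $m_1 \le \err_0$ and
$m_{W-1} \ge 1-\err_0$. By \eqref{eq:variation}, $1 \le 12\,\err+c_0/4$.

{\bf Case~2: the general case, with $m_j \notin [1/4,3/4]$ for some
$2 \le j \le W-2$.}
The negations in layer $W/2$ give $m_{W/2}=1/2$. By \eqref{eq:variation},
$1/4 \le 10\,\err+c_0/4$.

{\bf Case~3: the general case, with $m_j \in [1/4,3/4]$ for all
$2 \le j \le W-2$.}
We have $s_j=m_j-\Ex[g_j\,T_{\rho_j}g_j]$, where $\rho_j \in (0,1)$ is given by
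\[
1-\rho_j=\frac{\lambda}{p_j(1-p_j)} \ge \frac{4}{W^2}.
\]
Furthermore, $\Inf_i(g_j) \le \Inf_i(h_{u,j}) \le \tau$ for every $i$. If
$\tau$ is sufficiently small in terms of $W$, then (F3) and \eqref{eq:gauss}
give $s_j \ge 2c_0/W-\delta$. Summing over these $W-3 \ge W/4$ layers and using
Claim~\ref{claim:triple}, we obtain $c_0/2 \le 4\,\err+c_0/4$.

Since $c_0 \le 1/2$, each case gives \eqref{eq:goal}. This proves
Lemma~\ref{lem:test}.

\end{document}
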